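# Primal–dual partitions and the number of convex subproblems in partly convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many convex subproblems are needed to solve, to accuracy $\varepsilon$, a partly convex program with $m$ constraints and $n$ nonconvex variables ranging over a polytope. Our algorithm partitions the joint space of nonconvex variables and multipliers, and recombines the solutions found on neighbouring partition sets. For data affine in the nonconvex variables it needs $O(\varepsilon^{-m/2})$ subproblems, given a bound on the conditioning of one basic optimal solution. The duality bound method can need order $\varepsilon^{-m}$. Without such a bound, an arbitrarily slowly growing extra factor suffices on every fixed feasible problem as $\varepsilon\to0$. For $n\ge m$, no deterministic method attains a smaller order. For data with Lipschitz gradients we obtain, in the same sense, an exponent of at most $n/2+m/4$. In contrast, for affine data and $m\ge2$, approximation by unions of convex sets has worst-case exponent exactly $\min\{n,m-1\}$.

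**Key words:** Partly convex programming, Decomposition, Lagrangian duality, Complexity, Mixed-integer convex formulations.

## 1. Introduction

A partly convex program becomes convex when a few of its variables are fixed. Ben-Tal et al. (1994) and Dür and Horst (1997) solve such programs by partitioning the space of these variables and computing Lagrangian bounds. Convergence was studied by Dür (2001) and Thoai (2002), and the conditions for it were corrected and completed by Tuy (2005). These convergence theorems do not say how many convex subproblems must be solved.

When no constraint couples the two groups of variables, order $\varepsilon^{-n/2}$ suffices for smooth data (cf. Vavasis, 1992; Dym, 2020). With coupling constraints, reduced-space bounds may converge only with first order (Kannan and Barton, 2018; Robertson et al., 2025). The duality bound method can then be as slow as a grid search.

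In this article we determine the optimal rate for programs that are affine in the nonconvex variables, when $n\ge m$. This class contains the generalized bilinear programs for which duality bounds were introduced. The exponent is $m/2$, half that of grid search, and no constraint qualification is needed. The rate holds asymptotically on every fixed feasible problem, and uniformly under a bound on the conditioning of one basic optimal solution. The same algorithm has exponent at most $n/2+m/4$ for general smooth data.

The rate depends on combining solutions of different subproblems. For affine data and $m\ge2$, approximating the problem by a union of convex programs has worst-case exponent exactly $\min\{n,m-1\}$. We also determine the leading term of the number of integer variables in a mixed-integer convex approximation. Beach et al. (2024) give related constructions and bounds for individual quadratic terms.

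Several ingredients are classical. The slanted partition sets are modelled on the parametrization of monotone operators by Minty (1962). The recombination uses the inner linearization of Dantzig and Wolfe (1960) and the lemma of Gale (1955) and Nikaido (1956). The lower bounds use a resisting oracle (Nemirovsky and Yudin, 1983) and the parity argument of Lubin et al. (2022).

Section 2 contains preliminaries and the algorithm. Its rate is established in Section 3, and lower bounds for all deterministic methods in Section 4. Section 5 treats unions of convex sets, and Section 6 gives conclusions.

## 2. Preliminaries

Let $X\subset\mathbb R^n$ be a polytope, and let $Y\subset\overline Y\subset\mathbb R^p$ be compact convex sets. Consider

$$v^*=\min\{F(x,y):\ G_i(x,y)\le0\ (i=1,\dots,m),\ x\in X,\ y\in Y\}.\tag{P}$$

The functions are continuous on $X\times\overline Y$ and convex in $y$, with $\gamma_0\le F\le\gamma_1$. We assume that (P) is feasible. We call (P) *smooth* if, for each $y$, the functions have Lipschitz gradients in $x$. We call it *partly affine* if they are affine in $x$. A point of $X\times Y$ is *$\varepsilon$-optimal* if $F\le v^*+\varepsilon$ and $G_i\le\varepsilon$ for all $i$.

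A *subproblem* is the minimization of a lower semicontinuous convex function over $Y\cap C$, where $C\ne\emptyset$ is a compact convex set on which the function is finite. The answer is a minimizer. If $Y\cap C=\emptyset$, the answer is a point of $Y$ nearest to $C$. We count subproblems; computations that do not involve $Y$ are not counted.

Let $\Delta$ be the unit simplex in $\mathbb R^{m+1}$, with coordinates indexed by $0,\dots,m$, and put

$$H_\gamma=(F-\gamma,G_1,\dots,G_m),\qquad L_\gamma(x,y,\lambda)=\lambda^TH_\gamma(x,y).$$

Vector inequalities are componentwise. Norms are Euclidean or spectral unless indicated. Constants in $O(\cdot)$ depend only on $X$ and $m$ unless stated otherwise.

REMARK 1. Take $X=[0,1]^m$, $Y=[-1,1]^m$, $F=-x^Ty$ and $G_i=y_i$, so that $v^*=0$. The duality bound of a set $S\subset X$ is

$$\sup_{\lambda\ge0}\ \inf_{x\in S,\,y\in Y}(\lambda-x)^Ty=-\inf_{\lambda\ge0}\ \sup_{x\in S}\|\lambda-x\|_1 .$$

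It is at least $-\varepsilon$ only if $S$ has diameter at most $2\varepsilon$. Hence the duality bound method needs order $\varepsilon^{-m}$ partition sets, whatever their shape.

We identify the affine hull of each $r$-dimensional face of $X$ with $\mathbb R^r$ by a fixed isometry.

DEFINITION 1. Let $(x^*,y^*)$ be an optimal solution of a smooth problem. Let $E$ be the face containing $x^*$ in its relative interior, and let $r=\dim E$. Let $B\in\mathbb R^{(m+1)\times r}$ be the Jacobian at $x^*$ of $H_{v^*}(\cdot,y^*)$ restricted to $E$, and let $\rho=\operatorname{rank}B$.

The solution is *basic* if $\rho=r$. It is *$\sigma$-regular* if

(a) $E$ contains the ball of radius $\sigma$ about $x^*$;

(b) all nonzero singular values of $B$ lie in $[\sigma,1/\sigma]$;

(c) the components of $H_{v^*}(\cdot,y^*)$ have $(1/\sigma)$-Lipschitz gradients on $E$.

Every optimal solution is $\sigma$-regular for all sufficiently small $\sigma$. Moreover, every partly affine problem has a basic optimal solution. To see this, choose an optimal solution with $r$ minimal. If $Bh=0$ for some $h\ne0$, then $x^*$ can be moved along $h$ to a smaller face without changing $F$ or $G$, a contradiction.

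Below, $\sigma_0>0$ is a sufficiently small constant depending only on $X$ and $m$.

ALGORITHM. The input is $\varepsilon\in(0,1]$ and $\sigma\in(0,\sigma_0]$. Put $\delta=\sigma^2\sqrt\varepsilon$. Run through all faces $E$ of $X$, with $r=\dim E$, and all integers $0\le\rho\le\min\{r,m\}$. In the *basic variant*, only $\rho=r$ is used.

*Case $2\rho\le m$.* For each $J\subset\{1,\dots,r\}$ with $|J|=\rho$, consider all $x\in E$ with $x_i\in\sigma^2\varepsilon\mathbb Z$ for $i\in J$ and $x_i\in\sigma^4\sqrt\varepsilon\,\mathbb Z$ for $i\notin J$. Solve

$$\min\{F(x,y):\ G_i(x,y)\le\varepsilon\ (i=1,\dots,m),\ y\in Y\},\tag{1}$$

and record $(x,y)$ if a solution exists.

*Case $2\rho>m$.* Put $l=r+m-\rho$. Consider each $I\subset\{0,\dots,m\}$ with $|I|=\rho+1$, and each $r\times(m+1)$ matrix $P$ with entries in $\sigma^6\mathbb Z$ and $\|P\|\le1$. Define

$$\Pi(x,\lambda)=\big(x+P\lambda,\ (\lambda_i)_{i\notin I}\big)\in\mathbb R^l$$

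and the overlapping partition sets

$$S_j=\{(x,\lambda)\in E\times\Delta:\ \|\Pi(x,\lambda)-\delta j\|_\infty\le\delta\},\qquad j\in\mathbb Z^l .$$

*Step 1.* For each nonempty $S_j$, solve the convex program

$$\min\{\gamma:\ L_\gamma(x,y,\lambda)\le\varepsilon\ \text{ for all }(x,\lambda)\in S_j,\ \ y\in Y,\ \gamma\in[\gamma_0,\gamma_1]\}.\tag{2}$$

If it is feasible, denote a solution by $(y^j,\gamma^j)$.

*Step 2.* For each unit cube of $\mathbb Z^l$, let $j$ run over those vertices for which $y^j$ is defined. Solve

$$\min\Big\{\sum_j\theta_jF(x,y^j):\ \sum_j\theta_jG_i(x,y^j)\le\varepsilon\ (i=1,\dots,m),\ x\in E,\ \theta\ge0,\ \sum_j\theta_j=1\Big\},\tag{3}$$

and record $(x,\sum_j\theta_jy^j)$ if a solution exists.

Finally, return a recorded point with the smallest value of $F$.

REMARK 2. After $\gamma$ is minimized out, (2) is a subproblem in the above sense. Problem (3) is nonconvex, but it does not involve $Y$, and its size does not depend on $p$ or $\varepsilon$. For partly affine data in the basic variant, (3) is a bilinear problem in at most $m+2^m$ variables. In that case, checking the constraint of (2) means maximizing a quadratic function over a polytope of dimension at most $2m$.

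## 3. Convergence rate of the algorithm

We begin with the lemma of Gale and Nikaido, including its short proof.

LEMMA 1. *Let $\Phi:\Delta\to\mathbb R^{m+1}$ be continuous, with $\lambda^T\Phi(\lambda)\le\varepsilon$ for all $\lambda\in\Delta$. Then there is $\lambda\in\Delta$ with $\Phi_i(\lambda)\le\varepsilon$ for all $i$.*

*Proof.* Map $\lambda$ to the projection of $\lambda+\Phi(\lambda)$ onto $\Delta$. By Brouwer's theorem this map has a fixed point $\lambda$. It maximizes $\mu^T\Phi(\lambda)$ over $\mu\in\Delta$, so $\max_i\Phi_i(\lambda)=\lambda^T\Phi(\lambda)\le\varepsilon$. □

In the next two lemmas, $(x^*,y^*)$ is a $\sigma$-regular optimal solution, $\sigma\le\sigma_0$, and $E,r,B,\rho$ are as in Definition 1. Since $H_{v^*}(x^*,y^*)\le0$, condition (c) gives

$$L_{v^*}(x^*+h,y^*,\lambda)\le(B^T\lambda)^Th+\frac{\|h\|^2}{2\sigma}\qquad(x^*+h\in E,\ \lambda\in\Delta).\tag{4}$$

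Let $W_I$ be the space of vectors in $\mathbb R^{m+1}$ that are supported on $I$ and have coordinate sum zero. Let $\mathbb R^J$ be the space of vectors in $\mathbb R^r$ supported on $J$.

LEMMA 2. *We have $\rho\le m$, and there are sets $I$ and $J$, with $|I|=\rho+1$ and $|J|=\rho$, such that*

*(i) $B^T$ maps $W_I$ onto the range of $B^T$, and $\|B^T\mu\|\ge\sigma^2\|\mu\|$ for $\mu\in W_I$;*

*(ii) $B$ maps $\mathbb R^J$ onto the range of $B$, and $\|Bh\|\ge\sigma^2\|h\|$ for $h\in\mathbb R^J$.*

*Proof.* There is no $h$ with $Bh<0$, since a small step along $h$ would give a better feasible point. By Gordan's theorem, $B^T\lambda^*=0$ for some $\lambda^*\in\Delta$. In particular, $\rho\le m$.

Each $u$ in the range of $B^T$ equals $B^Tw$ for some $w$ with $\|w\|\le\|u\|/\sigma$. Replacing $w$ by $w-(\sum_iw_i)\lambda^*$, we obtain

$$u=\sum_{i=1}^mw_ig_i,\qquad g_i=B^T(e_i-e_0),\qquad \|w\|=O(\|u\|/\sigma),$$

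where $e_i$ are the unit vectors. Choose $\rho$ of the $g_i$ that span a parallelepiped of maximal volume. By Cramer's rule, the others are combinations of these with coefficients in $[-1,1]$.

Let $I$ consist of $0$ and the chosen indices. Then $u=B^T\mu$ for some $\mu\in W_I$ with $\|\mu\|=O(\|u\|/\sigma)$. This $\mu$ is unique because $\dim W_I=\rho$. For small $\sigma_0$, this proves (i). The same selection applied to the columns of $B$ proves (ii). □

The following lemma is the main step. A partition set is long in $\rho$ directions, but the Lagrangian of $y^*$ is concave along them. As a result, width $\delta$ in the other directions causes an error of order only $\delta^2$.

LEMMA 3. *Let $I$ be as in Lemma 2. There are a matrix $P$ of the form used in the algorithm and an affine map $\xi:\Delta\to E$ with the following property. If $S_j$ contains $(\xi(\lambda),\lambda)$ for some $\lambda\in\Delta$, then $(y^*,v^*)$ is feasible for (2).*

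*Proof.* Put $\tau=\sigma^3$, and obtain $P$ by rounding the entries of $\tau B^T$ to $\sigma^6\mathbb Z$. Then $\|P\|\le1$ and $\|P-\tau B^T\|=O(\sigma^6)\le\tau\sigma^2/4$. By Lemma 2(i),

$$\|P\mu-\tau B^T\mu\|\le\frac\tau4\|B^T\mu\|\qquad(\mu\in W_I).\tag{5}$$

For $\lambda\in\Delta$, let $\mu(\lambda)\in W_I$ be the solution of $B^T\mu=B^T\lambda$, and define

$$\xi(\lambda)=x^*-P\mu(\lambda).$$

By (5), $\|P\mu(\lambda)\|\le\frac54\tau\|B\|\le\sigma$. Hence $\xi(\lambda)\in E$.

Now fix $\lambda$ and put $\lambda^0=\lambda-\mu(\lambda)$. This vector has coordinate sum one, and it satisfies

$$B^T\lambda^0=0,\qquad \Pi(\xi(\lambda),\lambda)=\Pi(x^*,\lambda^0).$$

It need not be nonnegative.

Let $(x^*+h,\lambda')$ lie in a partition set containing $(\xi(\lambda),\lambda)$. Its image under $\Pi$ differs from $\Pi(x^*,\lambda^0)$ by $O(\delta)$. The last $m-\rho$ components of $\Pi$ show that $\lambda'-\lambda^0=\mu'+O(\delta)$ for some $\mu'\in W_I$. The first $r$ components then give

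$$h=-P\mu'+O(\delta).$$

Put $u=B^T\mu'$. Then $B^T\lambda'=u+O(\delta/\sigma)$, and (5) yields

$$u^TP\mu'\ge\tfrac34\tau\|u\|^2,\qquad \|P\mu'\|\le\tfrac54\tau\|u\|.$$

Substituting in (4), and using $\tau/\sigma=\sigma^2\le\sigma_0^2$, we obtain

$$\begin{aligned}
L_{v^*}(x^*+h,y^*,\lambda')&\le-\tfrac34\tau\|u\|^2+\frac{25\tau^2}{16\sigma}\|u\|^2+O(\delta)\|u\|+O(\delta^2/\sigma)\\
&\le-\tfrac12\tau\|u\|^2+O(\delta)\|u\|+O(\delta^2/\sigma)\\
&\le O(\delta^2/\tau)=O(\sigma\varepsilon).
\end{aligned}$$

For small $\sigma_0$, this is at most $\varepsilon$. □

THEOREM 1. *Let (P) be smooth and have a $\sigma$-regular optimal solution, with $\sigma\le\sigma_0$. There is a constant $c=c(n,m)>0$ such that the following hold.*

*(i) The algorithm returns an $\varepsilon$-optimal point after $O(\sigma^{-c}\varepsilon^{-e})$ subproblems, where*

$$e=\tfrac12\big(n+\min\{n,\lfloor m/2\rfloor\}\big).$$

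*(ii) If that solution is basic, the basic variant returns an $\varepsilon$-optimal point after $O(\sigma^{-c}\varepsilon^{-e})$ subproblems, where*

$$e=\min\{n,\ m/2\}.$$

*The number of problems (3) satisfies the same bounds.*

*Proof.* By convexity in $y$, every recorded point satisfies $G_i\le\varepsilon$. It suffices to show that one of them has $F\le v^*+\varepsilon$. Consider the pass of the algorithm with the face $E$ and the rank $\rho$ of the regular solution.

Suppose first that $2\rho\le m$, and take $J$ from Lemma 2. Round the coordinates of $x^*$ outside $J$ to the grid, by a displacement $h^0=O(\sigma^4\sqrt\varepsilon)$. By Lemma 2(ii), there is $h^1\in\mathbb R^J$ with $B(h^0+h^1)=0$ and $h^1=O(\sigma\sqrt\varepsilon)$. Finally, round the coordinates in $J$, by a displacement $h^2=O(\sigma^2\varepsilon)$.

The sum $h$ of these displacements satisfies $h=O(\sigma\sqrt\varepsilon)$ and $Bh=O(\sigma\varepsilon)$. Thus $x^*+h$ is a grid point of $E$. By (4), all components of $H_{v^*}(x^*+h,y^*)$ are at most $\varepsilon$. So (1) records a point as required.

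Suppose next that $2\rho>m$, and take $I$, $P$ and $\xi$ from Lemma 3. Write $w(\lambda)=\Pi(\xi(\lambda),\lambda)/\delta$, and define

$$\theta_j(\lambda)=\prod_{a=1}^l\max\{0,\ 1-|w_a(\lambda)-j_a|\}.$$

These functions are continuous and sum to one. For each $\lambda$, the indices with $\theta_j(\lambda)>0$ are vertices of one unit cube, and for them $(\xi(\lambda),\lambda)\in S_j$.

For such $j$, Lemma 3 shows that $y^j$ is defined and $\gamma^j\le v^*$. Since $L_\gamma$ is nonincreasing in $\gamma$, it follows that $L_{v^*}(\xi(\lambda),y^j,\lambda)\le\varepsilon$. Therefore

$$\Phi(\lambda)=\sum_j\theta_j(\lambda)\,H_{v^*}(\xi(\lambda),y^j)$$

satisfies the assumptions of Lemma 1. At the point $\lambda$ given by that lemma, $(\xi(\lambda),\theta(\lambda))$ is feasible for one of the problems (3), with value at most $v^*+\varepsilon$. By convexity, the point recorded for that problem has $F\le v^*+\varepsilon$.

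It remains to count. In the first case there are $O(\sigma^{-4r}\varepsilon^{-(r+\rho)/2})$ grid points. In the second case there are $O(\sigma^{-6r(m+1)})$ matrices $P$, each with $O(\delta^{-l})$ nonempty partition sets and $O(\delta^{-l})$ relevant unit cubes. In both cases the exponent of $1/\varepsilon$ is

$$\tfrac12\big(r+\min\{\rho,\ m-\rho\}\big).$$

Since $\rho\le r\le n$, this gives (i). For $\rho=r$ it equals $\min\{r,m/2\}$, which gives (ii). □

If $\sigma$ is known, the returned value minus $\varepsilon$ is also a valid lower bound for $v^*$. If it is not known, we have the following.

COROLLARY 1. *Let $\omega(\varepsilon)\to\infty$ as $\varepsilon\to0$, arbitrarily slowly. There is a method using $O(\omega(\varepsilon)\varepsilon^{-\min\{n,m/2\}})$ subproblems which, on every feasible partly affine problem, returns an $\varepsilon$-optimal point for all sufficiently small $\varepsilon$. The same holds for every feasible smooth problem, with the exponent of Theorem 1(i). How small $\varepsilon$ must be depends on the problem.*

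*Proof.* Use $\sigma=\min\{\sigma_0,\omega(\varepsilon)^{-1/c}\}$, and recall the observations after Definition 1. □

## 4. Optimality of the rate

In this section $X=[0,1]^n$. A method knows $F$, $G$ and $\overline Y$, and learns about $Y$ only through subproblems, which it may choose adaptively. An answer may also contain any information determined by the shape of $Y$ in an arbitrarily small neighbourhood of the returned point. This includes Lagrange multipliers.

THEOREM 2. *Consider a deterministic method which, given $\varepsilon$, solves at most $N(\varepsilon)$ subproblems.*

*(i) Let $d=\min\{n,m\}\ge1$, and assume that $\liminf_{\varepsilon\to0}\varepsilon^{d/2}N(\varepsilon)=0$. Then there is a single partly affine problem on which, for suitable correct answers, the method fails to return an $\varepsilon$-optimal point for a sequence of tolerances tending to zero. This problem has a basic $\sigma$-regular optimal solution, with $\sigma$ depending only on $n$ and $m$.*

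*(ii) The same holds for smooth problems with $d=n$ and any $m\ge0$, except that the solution need not be basic.*

*Proof.* Let $y=(u,s)\in\overline Y=[0,1]^d\times[-1,d]$, and let $x'=(x_1,\dots,x_d)$. In (i), take

$$F=s-u^Tx',\qquad G_i=x_i-u_i\quad(i\le d).$$

In (ii), take $F=s-2u^Tx+\|x\|^2$. All remaining constraint functions equal $-1$.

For a continuous $\varphi:[0,1]^d\to[0,1]$ such that $\|u\|^2-\varphi(u)$ is convex, put

$$Y(\varphi)=\{(u,s)\in\overline Y:\ s\ge\|u\|^2-\varphi(u)\}.$$

In both cases $v^*=-\max\varphi$, and every $\varepsilon$-optimal point satisfies

$$\varphi(u)\ge\max\varphi-(d+1)\varepsilon.\tag{6}$$

Fix a smooth function $\chi$ supported in the open unit ball, with $\|\nabla^2\chi\|\le1$ and $0\le\chi\le\kappa\le1$. Let it equal $\kappa>0$ on the ball of radius $1/2$. We construct functions $\varphi_t$ and closed balls $U_t$ such that $\|\nabla^2\varphi_t\|\le1$ and $\varphi_t=\max\varphi_t$ on $U_t$. Start with $\varphi_0=0$, and let $U_0$ be the ball of radius $1/4$ about the centre of the cube.

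Given $\varphi_t$ and $U_t$, choose $\varepsilon_t<1/(t+1)$ and define $R$ by $\kappa R^2=(d+2)\varepsilon_t$. By the assumption on $N$, we can choose $\varepsilon_t$ so that $U_t$ contains more than $N(\varepsilon_t)+1$ disjoint closed balls of radius $R$.

Run the method with tolerance $\varepsilon_t$ on $Y(\varphi_t)$. One of the balls, say $V_t$ with centre $z$, contains the $u$-component neither of an answer nor of the output. Put

$$\varphi_{t+1}(u)=\varphi_t(u)+R^2\chi\big((u-z)/R\big),$$

and let $U_{t+1}$ be the ball of radius $R/2$ about $z$. Since $\varphi_t$ is constant on $V_t$, the required properties are preserved.

The radii decrease geometrically, so $\varphi_t$ converges uniformly to a function $\varphi$ with values in $[0,1]$ and with $\|u\|^2-\varphi(u)$ convex. Moreover, $\varphi=\varphi_t$ outside $V_t$. Hence $Y(\varphi)$ agrees with $Y(\varphi_t)$ near every answer given at stage $t$.

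A local minimizer of a convex program is global. This also applies to the minimization of the distance to $C$ in an infeasible subproblem. Thus all answers of stage $t$ are correct for $Y(\varphi)$. The output of that stage satisfies

$$\varphi(u)\le\max\varphi_t\le\max\varphi-(d+2)\varepsilon_t,$$

so by (6) it is not $\varepsilon_t$-optimal.

Finally, $\varphi$ attains its maximum at a point $u^*\in U_0$, and $x^*=(u^*,0)$ is optimal. It lies in the face $[0,1]^d\times\{0\}$, at distance at least $1/4$ from its relative boundary. In (i), $B$ is bounded and contains the $d\times d$ identity matrix as a submatrix. In (ii), $B=0$. This proves the assertions on regularity. □

Thus, for partly affine problems with $n\ge m$, the order $\varepsilon^{-m/2}$ in Theorem 1 is optimal when $\sigma$ is fixed and small enough. The exponent in Corollary 1 is optimal as well. For smooth problems with $m\le1$, the exponent $n/2$ is optimal in the same sense.

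## 5. Approximation by unions of convex sets

We now examine what can be achieved without recombining the solutions of different subproblems. Let (P) be partly affine, let $m\ge2$, and put $k=m+1$. In this section, constants may also depend on a bound for $|F|$, $|G_i|$, $|\gamma_0|$ and $|\gamma_1|$. Define

$$D(\varepsilon)=\{(y,\gamma)\in\overline Y\times[\gamma_0,\gamma_1]:\ \max_i\,(H_\gamma(x,y))_i\le\varepsilon\ \text{ for some }x\in X\}.$$

DEFINITION 2. An *$\varepsilon$-formulation* is a set $D$ with $D(0)\subset D\subset D(\varepsilon)$. It is *representable with $q$ integer variables* if it is the projection of a set $M\cap(\mathbb R^{p+1}\times\mathbb R^{p'}\times\mathbb Z^q)$, where $M$ is convex and $p'$ is arbitrary.

If $(y,\gamma)$ minimizes $\gamma$ over $D\cap(Y\times\mathbb R)$, then a linear program in $x$ completes $y$ to an $\varepsilon$-optimal point. If $D$ is a union of $N$ compact convex sets, this takes $N$ subproblems. Such a union is representable with $\lceil\log_2N\rceil$ binary variables: attach distinct vertices of the cube to the sets and take the convex hull.

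We first prove one lemma for the upper bound and one for the lower bound.

LEMMA 4. *For $0<\varepsilon<1/2$, there is a set of $O(\varepsilon^{-(m-1)}\log(1/\varepsilon))$ matrices $Q\in[1/8,1]^{k\times k}$ with the following property. Let $A\in\mathbb R^{k\times k}$ satisfy $\|A\|\le1$ and $Az=0$ for some $z\in[1/4,1/2]^k$. Then some $Q$ in the set satisfies*

$$\lambda^TAQ\lambda\le O(\varepsilon)\qquad\text{for all }\lambda\in\Delta.\tag{7}$$

*Proof.* Draw $Q$ at random. With probability $1/2$, it is uniform in $[1/8,1]^{k\times k}$. Otherwise $Q=\zeta\mathbf 1^T$, with $\zeta$ uniform in $[1/8,1]^k$. We show that, for fixed $A$, (7) holds with probability $\Omega(\varepsilon^{m-1})$.

Let $A=U\Sigma V^T$ be a singular value decomposition, with singular values $\nu_1\ge\dots\ge\nu_k=0$. Put

$$s_i=\max\{\nu_i,\varepsilon\},\qquad S=\operatorname{diag}(s_i),\qquad \pi=s_1\cdots s_m.$$

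Let $\kappa>0$ be a small constant.

If $\pi\le\varepsilon$, consider $\zeta=z+Vt$ with $|t_i|\le\kappa\varepsilon/s_i$. These vectors lie in $[1/8,1]^k$ and satisfy $A\zeta=O(\varepsilon)$. They fill a volume $\Omega(\varepsilon^m/\pi)=\Omega(\varepsilon^{m-1})$.

If $\pi>\varepsilon$, consider $Q=z\mathbf 1^T-\kappa VTU^T$, where

$$1\le T_{ii}\le2,\qquad |T_{ij}|\le k^{-1}\min\{1,\sqrt{s_j/s_i}\}\quad(i\ne j).$$

These matrices lie in $[1/8,1]^{k\times k}$, and $AQ=-\kappa U\Sigma TU^T$. The symmetric part of $S^{1/2}TS^{-1/2}$ is diagonally dominant, so $w^TSTw\ge0$ for all $w$. Since $\|S-\Sigma\|\le\varepsilon$, (7) follows. Up to a constant, these matrices fill the volume

$$\prod_{i<j}\sqrt{s_j/s_i}=\prod_{i=1}^ks_i^{(2i-k-1)/2}\ \ge\ \varepsilon^{m/2}\pi^{(m-2)/2}\ \ge\ \varepsilon^{m-1}.$$

The admissible matrices $A$ have an $\varepsilon$-net of size $O(\varepsilon^{-k^2})$. With positive probability, $O(\varepsilon^{-(m-1)}\log(1/\varepsilon))$ independent draws serve all points of the net. They then serve all $A$, with a larger constant in (7). □

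For $T\subset\mathbb R^r\times\mathbb R^r$, write $T_a=\{u:(a,u)\in T\}$ and $T^u=\{a:(a,u)\in T\}$. Lebesgue measure is denoted by $|\cdot|$.

LEMMA 5. *Let $\eta>0$, and let $T\subset[0,1]^r\times[0,1]^r$ be a closed set such that*

$$(a-a')^T(u-u')\le\eta\qquad\text{for all }(a,u),(a',u')\in T.\tag{8}$$

*Then $\int|T_a|^2\,da\le C_r\eta^r$, where $C_r$ depends only on $r$.*

*Proof.* We may enlarge $T$ to a maximal subset of the cube satisfying (8). Then $T$ is closed. Its sections $T_a$ and $T^u$ are convex, because (8) is affine in each argument separately.

Suppose that $|T_a|>0$. By the theorem of John (1948), $T_a$ contains an ellipsoid $u^0+\mathcal E$, with $\mathcal E$ centred at zero and $|\mathcal E|\ge r^{-r}|T_a|$. Take $u\in u^0+\mathcal E/2$. For $a'\in T^u$ and $b\in\mathcal E/2$, apply (8) to $(a,u+b)$ and $(a',u)$. This gives $(a-a')^Tb\le\eta$, that is,

$$a-T^u\subset2\eta\,\mathcal E^\circ,$$

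where $\mathcal E^\circ$ is the polar ellipsoid. Since $|\mathcal E||\mathcal E^\circ|$ depends only on $r$, we obtain $|T_a||T^u|\le C\eta^r$.

Let $T'$ be the set of points $(a,u)\in T$ satisfying this last inequality. We have shown that $|T'_a|\ge(2r)^{-r}|T_a|$. Therefore

$$\int|T_a|^2\,da\le(2r)^r\iint_{T'}|T_a|\,du\,da\le(2r)^rC\eta^r\iint_T\frac{da\,du}{|T^u|}\le(2r)^rC\eta^r .$$

Here the points with $|T^u|=0$ form a null set and are omitted. □

THEOREM 3. *Let $m\ge2$, let $r=\min\{n,m-1\}$, and let $\varepsilon$ be small.*

*(i) Every partly affine problem has an $\varepsilon$-formulation that is a union of $O(\varepsilon^{-r}\log^{m+2}(1/\varepsilon))$ compact convex sets. It is representable with $r\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ binary variables.*

*(ii) For $X=[0,1]^n$ there are fixed bilinear data for which every $\varepsilon$-formulation needs $\Omega(\varepsilon^{-r})$ convex sets, and at least $r\log_2(1/\varepsilon)-O(1)$ integer variables.*

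*Proof.* (i) If $n\le m-1$, fix $x$ at the points of a grid of mesh proportional to $\varepsilon$. Now let $n\ge m$.

Let $(y,\gamma)\in D(0)$. Minimize the largest component of $H_\gamma(x,y)$ over the convex combinations $x$ of the vertices of $X$. A basic solution of this linear program uses at most $k$ vertices $x^1,\dots,x^k$. So the matrix $A_0$ with columns $H_\gamma(x^i,y)$ satisfies $A_0w\le0$ for some $w\in\Delta$.

If $w_i\ge\varepsilon$, write $w_i=g_iz_i$, where $z_i\in[1/4,1/2]$ and $g_i\in[2\varepsilon,4]$ is a power of two. Otherwise put $g_i=0$ and $z_i=1/2$. Let $\Gamma=\operatorname{diag}(g_i)$. Then $\sum_ig_i\ge1$, and the components of $A_0\Gamma z$ are at most $O(\varepsilon)$. The matrix

$$A=A_0\Gamma-\frac{(A_0\Gamma z)\mathbf 1^T}{\mathbf 1^Tz}$$

is bounded, satisfies $Az=0$, and satisfies $A_0\Gamma\le A+O(\varepsilon)$ entrywise. Apply Lemma 4 to a fixed multiple of $A$. It gives a matrix $Q$ such that, for a constant $c_1$,

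$$\sum_{i=1}^k(\Gamma Q\lambda)_i\,L_\gamma(x^i,y,\lambda)\le c_1\varepsilon\qquad\text{for all }\lambda\in\Delta.\tag{9}$$

For fixed vertices, $\Gamma$ and $Q$, condition (9) defines a compact convex set of points $(y,\gamma)$, because the weights are nonnegative. There are $O(\varepsilon^{-(m-1)}\log^{m+2}(1/\varepsilon))$ such sets with $\sum_ig_i\ge1$, and they cover $D(0)$.

Conversely, let (9) hold. By Lemma 1, there is $\lambda$ for which all components of $\sum_i(\Gamma Q\lambda)_iH_\gamma(x^i,y)$ are at most $c_1\varepsilon$. The weights sum to at least $1/8$, and $H_\gamma$ is affine in $x$. Hence $(y,\gamma)\in D(8c_1\varepsilon)$. Rescaling $\varepsilon$ proves (i).

(ii) Let $y=(a,u,w,\beta)\in\overline Y=[0,1]^{3r}\times[0,r]$, let $\gamma\in[-r,0]$, and let $x'=(x_1,\dots,x_r)$. Take

$$F=-u^Tx',\qquad G_i=x_i-a_i\quad(i\le r),\qquad G_{r+1}=\beta-w^Tx',$$

with any remaining constraint functions equal to $-1$. Every point of $D(\varepsilon)$ satisfies

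$$-\gamma\le u^Ta+(r+1)\varepsilon,\qquad \beta\le w^Ta+(r+1)\varepsilon.\tag{10}$$

For each $(a,u,w)\in[0,1]^{3r}$, the point with $\gamma=-u^Ta$ and $\beta=w^Ta$ belongs to $D(0)$.

Let $D$ be an $\varepsilon$-formulation. If it is a union of $N$ convex sets, divide these points into $N$ classes accordingly. If it is representable with $q$ integer variables, choose an integer vector for each point, and divide the points into $N=2^q$ classes by the parities of its coordinates. In both cases, the midpoint of two points in one class belongs to $D$.

Applying (10) to this midpoint gives

$$(a-a')^T(u-u')\le\eta,\qquad (a-a')^T(w-w')\le\eta,\qquad \eta=4(r+1)\varepsilon.$$

These inequalities also hold on the closure $Z\subset[0,1]^{3r}$ of a class. So the projections $T$ and $\widetilde T$ of $Z$ onto $(a,u)$ and $(a,w)$ both satisfy (8). By the Cauchy–Schwarz inequality and Lemma 5,

$$|Z|\le\int|T_a|\,|\widetilde T_a|\,da\le C_r\eta^r .$$

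The classes cover the unit cube, so $N\ge(C_r\eta^r)^{-1}$. □

REMARK 3. The lower bound in (ii) is not caused by ill-conditioning. The proof also works with $a$ restricted to $[1/4,3/4]^r$. If $Y$ consists of one of the points used, then $x^*=(a,0)$ is basic and $\sigma$-regular, with $\sigma$ depending only on $n$ and $m$. For $n\ge m$, recombination therefore lowers the exponent from $m-1$ to $m/2$.

REMARK 4. Part (i) needs no conditioning bound. For $m=2$ and $n\ge2$, it attains the optimal exponent of Theorem 2 uniformly over all partly affine problems with bounded data.

## 6. Conclusions

For partly affine programs with $m$ constraints and $n\ge m$ nonconvex variables, the optimal exponent for the number of convex subproblems is $m/2$. This holds uniformly under a bound on the conditioning of one basic optimal solution, and asymptotically on every fixed feasible problem. The duality bound method can need exponent $m$. For $m\ge2$, the best approximation by unions of convex sets has worst-case exponent $m-1$. For smooth data, our algorithm has exponent at most $n/2+m/4$, in the same two senses.

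Two questions are not settled here. First, for $m\ge3$ we do not prove the exponent $m/2$ with a constant independent of conditioning. When no bound on $\sigma$ is available, Corollary 1 supplies no stopping test, and our guaranteed bound is that of Theorem 3(i). Second, the upper and lower bounds do not meet for partly affine problems with $n<m$, or for smooth problems with $m\ge2$.
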